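\documentclass[11pt, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\emph{Proof.}}{\hfill$\blacksquare$\medskip}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\T}{\top}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\tx}{\tilde x}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{How Many Optimization Problems Does It Take to Solve a Linear-Quadratic Generalized Nash Equilibrium Problem?}
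\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the computation of variational generalized Nash equilibria of linear-quadratic games by solving optimization problems over the shared constraint set. The algorithm knows all costs and has unlimited computing power. It may globally minimize any lower semicontinuous function, convex or not, over any number of copies of the constraint set, and it pays one unit per copy. For every stage game, we determine the smallest equilibrium gap that a deterministic algorithm with budget $k$ can guarantee over all horizons. Exactly five cases occur. The gap is zero for potential games. For the other monotone games it is $\Theta(\tan^k(\theta/2))$, $\Theta(1/k^2)$, or $\Theta(1/k)$, where $\theta$ is the sector angle of the pseudogradient and an explicit linear-algebraic test decides the case. For every remaining game the gap stays bounded away from zero, and reaching a small constant accuracy takes a budget exponential in the horizon, even with randomization. All three monotone rates are attained by convex quadratic programs over a single copy of the constraint set.
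\end{abstract}

\section{Introduction}

Most methods for generalized Nash equilibrium problems (GNEPs) with shared constraints call an optimizer repeatedly on the constraint set. Extragradient and splitting methods solve projection problems, mirror methods solve Bregman problems, and relaxation methods solve symmetrized or best-response problems~\cite{Daf83,FP03}. This design is attractive in applications such as game-theoretic model predictive control (MPC), where a fast solver for the constraints is already available. It raises a basic question: how many optimization problems are needed if we are free to choose them in the best possible way?

For a potential game, one is enough. Bemporad and Tatarenko~\cite{BT26} ask how far the reduction of games to optimization extends beyond this case. They show that a variational equilibrium (v-GNE) of a monotone linear-quadratic game solves a single convex quadratic program (QP) in the decisions and the multipliers, in line with classical results for complementarity problems and affine variational inequalities~\cite{CPS92,JN21}. They also obtain an $\mathcal O(1/k^2)$ gap from $k$ strongly convex QPs, and compare it with the slower extragradient method. Their QPs, however, are posed over a primal-dual polyhedron, whereas extragradient optimizes over the constraint set itself. This leaves open whether better objectives on the original set could give the same acceleration, or even an exact reformulation.

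Known lower bounds do not answer this question. Those for first-order, proximal and related methods~\cite{Nem92,OX21,ZHZ22,PR22,YJSY26}, for best-response oracles~\cite{HK16}, and for fixed points~\cite{HPV89,Rub16} rely on limited access to the operator or to the payoffs. The costs of a linear-quadratic game are known, and their matrices can be inverted or used as preconditioners. Lower bounds that limit access to the constraint set, such as~\cite{Lan13}, allow only a prescribed type of subproblem.

This paper answers the question with no such restriction on the subproblems. They may be nonconvex and may couple many feasible points. Our main result, Theorem~\ref{th:main}, gives matching upper and lower bounds for every linear-quadratic stage game, monotone or not. In particular, it identifies exactly the games for which the $\mathcal O(1/k^2)$ rate can be obtained on the original constraint set. It also shows that every game that is neither monotone nor potential needs an exponential budget. To our knowledge, no lower bound in this model was previously known.

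The lower bounds rest on one observation. If the best point of a \emph{union} of candidate constraint sets belongs to one of them, then it is also the best point of that set. An adversary can therefore help the optimizer as much as possible, after which it only has to keep the returned points feasible. For monotone games, we show that any $r$ returned points can be explained by rational functions whose degree has grown by at most $r$, and whose poles are of no use for approximating the equilibrium. The problem then reduces to a Chebyshev estimate of the kind introduced by Nemirovsky~\cite{Nem92}. For non-monotone games, we place the equilibria at a hole in the constraint set, located at the end of a path of the type constructed in~\cite{HPV89,Rub16}. The upper bounds combine known splitting and regularization techniques with a suitable choice of metric.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\otimes$ for the Kronecker product. The symmetric and antisymmetric parts of a square matrix $F$ are $F_s=\frac12(F+F^\T)$ and $F_a=\frac12(F-F^\T)$. Complex inner products are conjugate-linear in the first argument. Constants in $\mathcal O$, $\Omega$ and $\Theta$ depend only on $F$.

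\section{Problem Formulation and Preliminaries}

Consider $N$ players with quadratic stage costs, whose stacked decisions at one stage lie in $\rr^n$. Let $F\in\rr^{n\times n}$ be the Jacobian of the pseudogradient of this stage game. Summing the costs over a horizon of $T$ stages, with arbitrary linear terms, gives the pseudogradient
\begin{equation}
\phi(x)=(I_T\otimes F)x+f,\qquad x,f\in\rr^{nT}.
\label{eq:phi}
\end{equation}
The players share a nonempty compact convex set $\XX$, which we normalize to lie in the unit ball of $\rr^{nT}$. The set may couple all players and stages, as the dynamics do in MPC. A general linear-quadratic GNEP is the case $T=1$. We measure accuracy by the gap function also used in~\cite{BT26},
\begin{equation}
\Gap(x)=\max_{z\in\XX}\phi(x)^\T(x-z)\quad\text{for }x\in\XX,
\label{eq:gap}
\end{equation}
and set $\Gap(x)=+\infty$ for $x\notin\XX$. A v-GNE is a point with zero gap. Our results hold for every square matrix $F$.

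\begin{definition}
A \emph{call of order $r$} is a total order on $(\rr^{nT})^r$ in which every nonempty compact set has a least element. Its \emph{answer} is the least element of $\XX^r$.
\end{definition}

The main example is the optimization problem
\begin{equation}
\min_{x^1,\dots,x^r}\ \Phi(x^1,\dots,x^r)\quad\textrm{s.t.}\quad x^1,\dots,x^r\in\XX,
\label{eq:call}
\end{equation}
with ties broken lexicographically, where $\Phi$ is any lower semicontinuous function with values in $\rr\cup\{+\infty\}$. Additional closed constraints can be included in $\Phi$. Thus projections in any metric, linear and quadratic programs, Bregman steps and best responses are all calls of order one. If $\Phi$ is differentiable, the answer also provides normal vectors to $\XX$, namely the blocks of $-\nabla\Phi$.

\begin{definition}
An \emph{algorithm with budget $k$} knows $F$, $T$ and $f$, but not $\XX$. It makes adaptively chosen calls whose orders sum to at most $k$, and then outputs a point $\hat x$. All other computation is free. Its \emph{error} is the supremum of $\Gap(\hat x)$ over $\XX$. We denote by $\varepsilon_F(k)$ the supremum over $T$ and $f$ of the infimum of the errors of deterministic algorithms with budget $k$.
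\end{definition}

\begin{remark}\label{rem:hull}
Let $Y$ be the set of at most $k$ points answered in a deterministic run on $\XX$. The run is the same on every compact convex set between $Y$ and $\XX$. Hence an algorithm with finite error always outputs $\hat x\in\conv Y$. Moreover, if $z$ attains the maximum in~\eqref{eq:gap} at $\hat x$, replacing $\XX$ by $\conv(Y\cup\{z\})$ changes neither the run nor the gap. Therefore $\varepsilon_F(k)$ is unchanged if only polytopes $\XX$ are allowed.
\end{remark}

The next lemma lets us prove lower bounds for a few canonical matrices only.

\begin{lemma}\label{lem:compress}
Let $P\in\rr^{\ell n\times n'}$ be injective and let $G=P^\T(I_\ell\otimes F)P$. A lower bound on the gap for $G$ at horizon $T$ implies the same lower bound, divided by $\|P\|^2$, for $F$ at every horizon at least $\ell T$. In particular, $\varepsilon_F(k)\ge\varepsilon_G(k)/\|P\|^2$.
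\end{lemma}

\begin{proof}
Scaling a pseudogradient scales its gap, so we may assume $\|P\|=1$. Let $\Pi=I_T\otimes P$, padded with zero rows for any further stages. Given data $(f',\XX')$ for $G$, set $\XX=\Pi\XX'$ and choose $f$ with $\Pi^\T f=f'$. The gap of $\Pi x'$ in the new game equals the gap of $x'$ in the original one. Every call on $\XX$ pulls back through $\Pi$ to a call of the same order on $\XX'$. Hence any algorithm for the new game, deterministic or randomized, yields one for the original game.
\end{proof}

\section{Classification of Linear-Quadratic Games}

The game is monotone when $F_s\succeq0$. If, in addition, $\ker F_s\subseteq\ker F_a$, then $F_a=F_s^{1/2}KF_s^{1/2}$ for a unique antisymmetric matrix $K$ that vanishes on $\ker F_s$. The \emph{sector angle} $\theta\in[0,\pi/2)$ of $F$ is then defined by $\tan\theta=\|K\|$.

\begin{theorem}\label{th:main}
Every $F\in\rr^{n\times n}$ falls into exactly one of the following cases, where $k\geq1$.
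\begin{enumerate}
\item[(i)] If $F_a=0$, then $\varepsilon_F(k)=0$.
\item[(ii)] If $F_s\succeq0$, $F_a\ne0$ and $\ker F_s\subseteq\ker F_a$, then $\varepsilon_F(k)=\Theta\bigl(\tan^k(\theta/2)\bigr)$.
\item[(iii)] If $F_s\succeq0$ and $\ker F_s\not\subseteq\ker F_a$, but $u^\T F_av=0$ for all $u,v\in\ker F_s$, then $\varepsilon_F(k)=\Theta(1/k^2)$.
\item[(iv)] If $F_s\succeq0$ and $u^\T F_av\neq0$ for some $u,v\in\ker F_s$, then $\varepsilon_F(k)=\Theta(1/k)$.
\item[(v)] If $F_s\not\succeq0$ and $F_a\neq0$, then $\varepsilon_F(k)=\Theta(1)$. More precisely, there are $\varepsilon_0,c>0$ and, for every sufficiently large $T$, a vector $f$ with the following property. For every randomized algorithm with budget at most $e^{cT}$ there is a set $\XX$ on which $\Gap(\hat x)<\varepsilon_0$ has probability at most $e^{-cT}$.
\end{enumerate}
In cases (ii)--(iv), the upper bounds use only convex QPs over $\XX$, and the lower bounds hold at every horizon $T\ge6k+8$.
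\end{theorem}

For example, consider two scalar players with $F=\left[\begin{smallmatrix}1&0\\a&1\end{smallmatrix}\right]$. The value $a=0$ gives case (i), and $0<a<2$ gives case (ii) with $\sin\theta=a/2$. The merely monotone example $a=2$ of~\cite{BT26} is in case (iii), and every $a>2$ is in case (v). The bilinear zero-sum game $F=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ is in case (iv).

Case (i) is immediate, since a minimizer over $\XX$ of the potential $\frac12x^\T(I_T\otimes F)x+f^\T x$ has zero gap. For any $F$, a minimizer of $f^\T x$ has gap at most $2\|F\|$, which gives the upper bound in case (v). The other upper bounds are proved in Section~\ref{sec:upper}, and the lower bounds in Sections~\ref{sec:mon} and~\ref{sec:nonmon}.

\section{Solution Methods}\label{sec:upper}

\subsection{Peaceman--Rachford QP Iterations}
We apply Peaceman--Rachford splitting~\cite{LM79} in the metric of the symmetric part. Preconditioning by the symmetric part is classical for linear equations~\cite{Wid78}, and a related splitting is used for affine variational inequalities in~\cite{ABB26}.

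Let $\psi(x)=Gx+g$ with $G=H^{1/2}(I+K)H^{1/2}$, where $H\succeq0$, $K^\T=-K$ and $\|K\|\le\tan\theta$. We call $e$ a \emph{residual} of $x\in\XX$ for $\psi$ if
\begin{equation}
(\psi(x)-H^{1/2}e)^\T(z-x)\ge0,\quad\forall z\in\XX.
\label{eq:res}
\end{equation}

\begin{lemma}\label{lem:PR}
Given $x^0\in\XX$ with a residual $e^0$, solving $j$ convex QPs over $\XX$ produces $x^j\in\XX$ with a residual $e^j$ such that $\|e^j\|\le2\tan^j(\theta/2)\,\|e^0\|$.
\end{lemma}

\begin{proof}
Let $B=I+K$ and $\gamma=1/\cos\theta$. In the variables $y=H^{1/2}x$ and $w=e-By$, condition~\eqref{eq:res} reads $(g-H^{1/2}w)^\T(z-x)\ge0$. Adding two such inequalities shows that the differences between any two such pairs satisfy $\Delta w^\T\Delta y\ge0$, that is,
\begin{equation}
\|\gamma\Delta y-\Delta w\|\le\|\gamma\Delta y+\Delta w\|.
\label{eq:nonexp}
\end{equation}
Let $C=(\gamma I-B)(\gamma I+B)^{-1}$, set $u^0=\gamma y^0+w^0$, and iterate
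\begin{align*}
u^{j+1}&=C(\gamma y^j-w^j),\\
x^{j+1}&\in\arg\min_{x\in\XX}\ \tfrac\gamma2x^\T Hx+(g-H^{1/2}u^{j+1})^\T x,\\
w^{j+1}&=u^{j+1}-\gamma y^{j+1}.
\end{align*}
By the optimality condition of the QP, $e^j=By^j+w^j$ is a residual of $x^j$. The matrix $B$ is normal, with eigenvalues $1+is$ where $s^2\le\gamma^2-1$. Thus
\[
\|C\|^2\le\max_{s^2\le\gamma^2-1}\frac{(\gamma-1)^2+s^2}{(\gamma+1)^2+s^2}=\frac{\gamma-1}{\gamma+1}=\tan^2(\theta/2),
\]
and~\eqref{eq:nonexp} gives $\|u^{j+1}-u^j\|\le\tan^j(\theta/2)\|u^1-u^0\|$. Finally, $u^{j+1}-u^j=-2\gamma(\gamma I+B)^{-1}e^j$, and the singular values of $\gamma I+B$ lie in $[\gamma,2\gamma]$. Hence $\|e^j\|\le\|u^{j+1}-u^j\|\le2\|e^j\|$, which proves the claim.
\end{proof}

In case (ii), take $\psi=\phi$ and let $x^0$ minimize $f^\T x$, so that $e^0=By^0$ is a residual. By~\eqref{eq:res}, $\Gap(x^j)\le2\|F_s\|^{1/2}\|e^j\|$. We obtain
\[
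\varepsilon_F(k)\le\frac{4\|F_s\|}{\cos\theta}\tan^{k-1}(\theta/2).
\]

\subsection{QP Regularization}
In cases (iii) and (iv) we first decrease a Tikhonov parameter and then increase it again while moving its center. The second phase is the recursive regularization of~\cite{AZ18,CL24}, and it avoids a logarithmic loss.

\begin{proposition}
Let $p=1/2$ in case (iii) and $p=1$ in case (iv). For $\varepsilon=4^{-J}$, where $J\geq0$ is an integer, a point with gap $\mathcal O(\varepsilon)$ can be computed by solving $\mathcal O(\varepsilon^{-p})$ convex QPs over $\XX$.
\end{proposition}

\begin{proof}
For $0<\mu\le1$, the matrix $(F_s+\mu I)^{-1/2}$ has norm $\mathcal O(1)$ on the range of $F_s$ and $\mu^{-1/2}$ on its kernel. In case (iii), the block of $F_a$ from the kernel to itself vanishes. In both cases, therefore, the tangent of the sector angle of $F+\mu I$ is $\mathcal O(\mu^{-p})$. By Lemma~\ref{lem:PR}, a residual for an affine operator with matrix $I_T\otimes(F+\mu I)$ can be reduced by any fixed factor with $\mathcal O(\mu^{-p})$ QPs. Write $H_\mu=I_T\otimes(F_s+\mu I)$.

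In the first phase, for $\mu=1,\frac14,\dots,\varepsilon$, we compute a point with a residual of norm at most $\sqrt\mu$ for the operator $\phi(x)+\mu x$. For $\mu=1$ this takes $\mathcal O(1)$ QPs, because a minimizer of $f^\T x$ has a residual of norm at most $\|F\|+1$. If $e$ is the residual obtained for $4\mu$, then $H_\mu^{-1/2}(H_{4\mu}^{1/2}e-3\mu x)$ is a residual of the same point for $\mu$. Its norm is at most $7\sqrt\mu$, so a reduction by a factor $7$ suffices.

In the second phase, let $x^0$ be the point just obtained, $\psi_0(x)=\phi(x)+\varepsilon x$, and $\mu_j=4^j\varepsilon$. For $j=1,\dots,J$, define
\[
\psi_j(x)=\psi_{j-1}(x)+(\mu_j-\mu_{j-1})(x-x^{j-1}).
\]
We have $\psi_j(x^{j-1})=\psi_{j-1}(x^{j-1})$ and $H_{\mu_j}\succeq H_{\mu_{j-1}}$, so the residual of $x^{j-1}$ does not grow when we pass to $\psi_j$. Reducing it by a factor $4$ gives $x^j$ with a residual of norm at most $4^{-j}\sqrt\varepsilon$. Two points satisfying~\eqref{eq:res} for the same operator obey $\|H^{1/2}\Delta x\|\le\|\Delta e\|$. Hence $\|x^j-x^{j-1}\|\le8^{1-j}$ and $\|x^J-x^{j-1}\|\le10\cdot8^{-j}$, which gives
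\[
\|\psi_J(x^J)-\phi(x^J)\|\le\varepsilon+\sum_{j\ge1}4^j\varepsilon\cdot10\cdot8^{-j}\le11\varepsilon.
\]
The final residual has norm at most $\varepsilon^{3/2}$ and $\mu_J=1$, so~\eqref{eq:res} yields $\Gap(x^J)=\mathcal O(\varepsilon)$. In each phase the numbers of QPs are bounded by a geometric series with sum $\mathcal O(\varepsilon^{-p})$.
\end{proof}

\section{Lower Bounds for Monotone Games}\label{sec:mon}

The canonical matrix is $G=\left[\begin{smallmatrix}\alpha&-\beta\\\beta&\alpha\end{smallmatrix}\right]$ with $\alpha\ge0$ and $\beta>0$. After identifying $\rr^{2T}$ with $\cc^T$, the matrix $I_T\otimes G$ acts as multiplication by $\alpha+i\beta$, so it commutes with every unitary map. The hard constraint sets are unitary images of one model set.

\subsection{The Model Set}
Fix $k$ and let $m=2k+4$. Let $\Lambda\subset(-1,1)$ be the set of roots of the Chebyshev polynomial $T_m$. It is symmetric and does not contain $0$. On functions $x,y:\Lambda\to\cc$, define the two inner products
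\[
(x,y)=\frac1m\sum_{t\in\Lambda}\overline{x(t)}y(t),\qquad
\langle x,y\rangle=\frac1m\sum_{t\in\Lambda}(1+t)\overline{x(t)}y(t).
\]
Consider the real subspace $S=\{x:\ x(-t)=\overline{x(t)}\}$. For $x,y\in S$, the number $(x,y)$ is real and $(x,ty)$ is purely imaginary. Hence the two inner products give the same norm on $S$, and
\begin{equation}
\re\langle(\alpha+i\beta)x,y\rangle=((\alpha+i\beta t)x,y),\quad\forall x,y\in S.
\label{eq:compress}
\end{equation}
Let $\HH$ be the orthogonal sum of $(\cc^\Lambda,\langle\cdot,\cdot\rangle)$ and $\cc^k$. Its dimension is $T=3k+4$. The model set $\XX_0$ is the unit ball of the real subspace $S\times\cc^k$ of $\HH$.

The progress of an algorithm will be measured by rational functions. Let $\DD_d$ be the compact set of polynomials $D(t)=\prod_{j=1}^{\lfloor d/2\rfloor}(1-s_jt^2)$ with $s_j\in[0,1]$. They satisfy
\begin{equation}
0<D(t)\le1\quad(t\in\Lambda),\qquad D(ia)\ge1\quad(a\in\rr).
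\label{eq:D}
\end{equation}
Let $V(d,D)$ be the space of functions $p/D$ on $\Lambda$, where $p$ is a complex polynomial of degree at most $d$. If $D\in\DD_d$ and $D'\in\DD_r$, then $DD'\in\DD_{d+r}$ and $V(d,D)\subseteq V(d+r,DD')$.

\subsection{Degree Reduction}
The following lemma is the key step. It makes no reference to an objective function, which is why it applies to arbitrary calls. We write $\Gamma(x)=(\langle x_j,x_l\rangle)_{j,l}$ for the Hermitian Gram matrix of a tuple $x$.

\begin{lemma}\label{lem:reduce}
Let $D\in\DD_d$ and $x\in S^r$. There exist $\tx\in S^r$ and $D'\in\DD_r$ such that $\Gamma(\tx)\preceq\Gamma(x)$ and, for each $j$,
\[
\tx_j\in V(d+r,DD'),\qquad\langle v,\tx_j\rangle=\langle v,x_j\rangle\quad\forall v\in V(d,D).
\]
\end{lemma}

\begin{proof}
Let $V^+=V(d+1,D)$, and let $Z$ be the orthogonal complement of $V^+\cap S$ in $S$ with respect to $(\cdot,\cdot)$. The functions $(it)^j/D$ belong to $S$, so $V^+\cap S$ spans $V^+$ over $\cc$. Since $(1+t)V(d,D)\subseteq V^+$, every tuple in $x+Z^r$ has the required inner products with $V(d,D)$.

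For $\sigma>0$, let $y$ minimize over $x+Z^r$ the coercive differentiable function
\begin{equation}
\operatorname{tr}\Gamma(y)+\sigma\operatorname{tr}\bigl[(\Gamma(y)-\Gamma(x))_+^2\bigr],
\label{eq:penalty}
\end{equation}
where $(\cdot)_+$ is the positive part of a Hermitian matrix. The gradient of~\eqref{eq:penalty} with respect to the Gram matrix is $I+2\sigma(\Gamma(y)-\Gamma(x))_+$. Its transpose $Q$ is Hermitian and positive definite. Write $Q=Q_R+iQ_I$ with $Q_R,Q_I$ real, and let $M(t)=Q_R+itQ_I$. Stationarity gives
\[
0=\re\sum_{j,l}Q_{jl}\langle h_j,y_l\rangle=\sum_j\bigl(h_j,(M(t)y)_j\bigr),\quad\forall h\in Z^r.
\]
The components of $M(t)y$ lie in $S$, and therefore they lie in $V^+$.

Since $Q_R\succ0$ and $iQ_I$ is Hermitian, all roots of $\det M(t)$ are real. None is in $[-1,1]$, because there $M(t)=\frac{1+t}2Q+\frac{1-t}2\overline Q\succ0$. The determinant is even, because $M(-t)=M(t)^\T$. Consequently $D'=\det M(t)/\det Q_R$ belongs to $\DD_r$. The entries of the adjugate of $M(t)$ have degree at most $r-1$, so $y_j\in V(d+r,DD')$.

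Finally, let $\sigma\to\infty$. The minimum of~\eqref{eq:penalty} is at most $\operatorname{tr}\Gamma(x)$, so $y$ stays bounded and $(\Gamma(y)-\Gamma(x))_+\to0$. Along a subsequence, $y$ converges to some $\tx\in x+Z^r$ and $D'$ converges in $\DD_r$. The restrictions to $\Lambda$ of polynomials of degree at most $d+r$ form a closed space, and the limit of $D'$ is positive on $\Lambda$ by~\eqref{eq:D}. The limits thus have all the stated properties.
\end{proof}

\subsection{Optimal Convergence Rates}

\begin{proposition}\label{prop:lower}
Let $a=\alpha/\beta$ and $\rho=(a+\sqrt{1+a^2})^{-1}$. At horizon $T=3k+4$ there is an $f$ for which every deterministic algorithm for $G$ with budget $k$ has error at least
\begin{equation}
\frac16\max\Bigl\{\alpha,\frac{\beta}{\sqrt{2k+4}}\Bigr\}\Bigl(\sum_{j=0}^{k+1}\rho^{-2j}\Bigr)^{-1/2}.
\label{eq:lower}
\end{equation}
\end{proposition}

\begin{proof}
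Let $\eta=\frac12\max\{\alpha,\beta/\sqrt m\}$ and $f=-\eta e_1$, where $e_1$ is the first unit vector of $\cc^T$. Consider an algorithm with finite error.

\emph{Answering the calls.} We maintain the budget $d$ spent so far, a polynomial $D\in\DD_d$, and a unitary map $U:\HH\to\cc^T$. Let $\KK=V(d,D)\times(\cc^d\times\{0\})\subseteq\HH$. A unitary map is \emph{admissible} if it agrees with $U$ on $\KK$. The invariant is that all points answered so far lie in $U(\KK\cap\XX_0)$. Initially $d=0$, $D=1$, and $U(1,0)=e_1$, where $1$ denotes the constant function.

Consider a call of order $r$. The union of the sets $(U'\XX_0)^r$ over admissible $U'$ is compact, and we answer with its least element. Write this element as $(U'(x_j,\xi_j))_{j=1}^r$ with $U'$ admissible and $(x_j,\xi_j)\in\XX_0$. Let $\tx$ and $D'$ be given by Lemma~\ref{lem:reduce}. Split $\xi_j=(\xi_j',\xi_j'')$ into its first $d$ coordinates and the rest. The $r\times r$ matrix
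\[
\Gamma(x)-\Gamma(\tx)+\Gamma(\xi'')
\]
is positive semidefinite, so it is the Gram matrix of some $\zeta_1,\dots,\zeta_r\in\cc^r$. Set $\tilde\xi_j=(\xi'_j,\zeta_j,0)\in\cc^k$.

The tuples $(\tx_j,\tilde\xi_j)_j$ and $(x_j,\xi_j)_j$ have the same Gram matrix and the same inner products with $\KK$. Hence $(\tx_j,\tilde\xi_j)\in\XX_0$, and some unitary map $W$ of $\HH$ fixes $\KK$ pointwise and sends the first tuple to the second. We replace $(d,D,U)$ by $(d+r,DD',U'W)$. The invariant is preserved, and the new admissible maps form a subset of the old ones.

When the algorithm stops, let $\XX=U\XX_0$. Every answer belongs to the corresponding power of $\XX$, and it was the least element of a set containing that power. All answers are therefore correct for $\XX$. By Remark~\ref{rem:hull}, the output is $\hat x=U(x,\xi)$ with $x=p/D\in S$ and $\deg p\le k$.

\emph{Bounding the gap.} Define the following two elements of $S$:
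\[
x^\star=\frac{\eta}{\alpha+i\beta t},\qquad R=(\alpha+i\beta t)x-\eta.
\]
Since $m$ is even, $\sum_{t\in\Lambda}t^{-2}=-T_m''(0)/T_m(0)=m^2$, and so $\|x^\star\|\le\frac12$. The polynomial $w=(\alpha+i\beta t)p-\eta D$ has degree at most $k+1$, and $R=w/D$. By~\eqref{eq:D}, we have $\|R\|^2\ge(w,w)$ and $|w(ia)|=\eta D(ia)\ge\eta$. The polynomials $T_0,\dots,T_{k+1}$ are orthogonal for $(\cdot,\cdot)$, with $(T_j,T_j)\ge\frac12$ and $|T_j(ia)|\le\rho^{-j}$. Expanding $w$ in this basis and using the Cauchy--Schwarz inequality gives
\begin{equation}
\eta^2\le|w(ia)|^2\le2\|R\|^2\sum_{j=0}^{k+1}\rho^{-2j}.
\label{eq:cheb}
\end{equation}
Let $z=x^\star-R/(2\|R\|)$, so that $U(z,0)\in\XX$. By~\eqref{eq:compress},
\[
\Gap(\hat x)\ge(R,x-z)+\alpha\|\xi\|^2=\alpha\|x-x^\star\|^2+\tfrac12\|R\|+\alpha\|\xi\|^2\ge\tfrac12\|R\|.
\]
Together with~\eqref{eq:cheb} and $4\sqrt2<6$, this proves~\eqref{eq:lower}.
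\end{proof}

We now deduce the lower bounds in cases (ii)--(iv) from Lemma~\ref{lem:compress}. In each case we order the two columns of $P$ so that $\beta>0$. The matrix $P$ is injective because $G$ is invertible.

In case (ii), choose orthonormal vectors $u,v$ in the range of $F_s$ with $Ku=(\tan\theta)v$ and $Kv=-(\tan\theta)u$. Choose $P$ with $F_s^{1/2}P=[u\ v]$. Then $\alpha=1$, $\beta=\tan\theta$ and $\rho=\tan(\theta/2)<1$, so~\eqref{eq:lower} is $\Omega(\rho^k)$.

In case (iii), choose $v\in\ker F_s$ with $u=F_av\ne0$, and use two stages:
\[
P=\begin{bmatrix}u/k&v\\v&-u/k\end{bmatrix},\qquad
\alpha=\frac{u^\T F_su}{k^2},\qquad\beta=\frac{2\|u\|^2}{k}.
\]
Here $\|P\|=\mathcal O(1)$ and $\rho^{-1}\le e^{a}$ with $a=\mathcal O(1/k)$. The sum in~\eqref{eq:lower} is therefore $\mathcal O(k)$, and the bound is $\Omega(\beta/k)=\Omega(1/k^2)$.

In case (iv), let $P=[u\ v]$ with $u,v\in\ker F_s$ and $u^\T F_av\ne0$. Then $\alpha=0$ and $\rho=1$, so~\eqref{eq:lower} is $\Omega(1/k)$.

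\section{Lower Bound for Non-Monotone Games}\label{sec:nonmon}

For large $T$ there are $L\ge e^{c_0T}$ unit vectors $a_1,\dots,a_L\in\rr^T$ with $|a_u^\T a_v|\le10^{-3}$ for $u\ne v$, where $c_0>0$ is an absolute constant. Normalized random sign vectors have this property by Hoeffding's inequality. Let $\BB\subset\rr^T$ be the ball of radius $2$ around the origin. We say that $q\in\BB$ \emph{sees} the vertex $v$ if $q^\T a_v>\frac14$. If $q$ sees $j$ vertices, then $j/4\le2\sqrt{j+10^{-3}j^2}$, so $j\le70$.

A \emph{path} is an ordering $\pi=(v_1,\dots,v_L)$ of all vertices with $v_1=1$. The next lemma is a version of the path construction of~\cite{HPV89}, adapted to the Euclidean norm as in~\cite{Rub16}.

\begin{lemma}\label{lem:field}
There are an absolute constant $c_1>0$ and, for every path $\pi$, a map $g_\pi:\BB\to\rr^T$ with the following properties.
\begin{enumerate}
\item[(a)] The map $g_\pi$ is $\frac12$-Lipschitz, $\|g_\pi(q)\|\le\frac12$, and $q+g_\pi(q)\in\BB$.
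\item[(b)] If $q$ does not see the last vertex of $\pi$, then $\|g_\pi(q)\|\ge c_1$.
\item[(c)] If $q$ does not see the last vertex of $\pi$, and every vertex seen by $q$ has the same predecessor and successor in $\pi$ and $\pi'$, then $g_\pi(q)=g_{\pi'}(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:field}.
\end{proof}

\subsection{Encoding a Path in the Constraint Set}
For $0<\kappa\le1$ and $\delta^2=\kappa^2c_1^2/108$, the canonical matrix is now
\[
G=\begin{bmatrix}-1&-\kappa&0\\0&-1&0\\0&0&-\delta^2\end{bmatrix}.
\]
Every $F$ in case (v) yields such a $G$ through Lemma~\ref{lem:compress} with $\ell=4$. To see this, choose $w$ with $w^\T Fw=-1$. Choose $u,v$ with $\kappa=-2u^\T F_av>0$, small enough that $\kappa\le1$ and $B=[u\ v]^\T F_s[u\ v]$ has norm at most $\frac12$. Then $B+\left[\begin{smallmatrix}1&\kappa/2\\\kappa/2&1\end{smallmatrix}\right]=C^\T C$ for some $C\in\rr^{2\times2}$. The map
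\[
P(q,p,h)=\bigl(qu+pv,\ (C_{11}q+C_{12}p)w,\ (C_{21}q+C_{22}p)w,\ \delta hw\bigr)
\]
satisfies $P^\T(I_4\otimes F)P=G$, and it is injective because $G$ is invertible.

At horizon $T$, we collect the first two stage coordinates in $q,p\in\rr^T$. We use the third coordinate $h$ only at the first stage, and fix it to zero at the others. Choosing $f$ as the unit vector of this coordinate gives
\[
\phi(q,p,h)=(-q-\kappa p,\ -p,\ 1-\delta^2h).
\]
Let $\XX_\pi$ be the convex hull of the \emph{generators}
\[
\bigl(y,\tfrac12\|y\|^2\bigr),\qquad y=(q,g_\pi(q)),\qquad q\in\BB\text{ does not see the last vertex of }\pi.
\]
This set is compact, lies in the ball of radius $4$, and satisfies $0\le h\le3$. Dividing the set and $f$ by $4$ restores our normalization and divides the gap by $16$, so we work with the unscaled set.

\begin{lemma}\label{lem:hole}
Let $x=(q,p,h)\in\XX_\pi$ and $q^+=q+\kappa p$. Then $q^+\in\BB$. If $\Gap(x)<\kappa^2c_1^2/12$, then $q^+$ sees the last vertex of $\pi$.
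\end{lemma}

\begin{proof}
Write $x$ as a convex combination of generators, with weights $\omega_j$ and points $y_j=(q_j,g_\pi(q_j))$. By Lemma~\ref{lem:field}(a), $q^+=\sum_j\omega_j(q_j+\kappa g_\pi(q_j))\in\BB$. Let $z=(q^+,p)$ and $\Delta^2=\sum_j\omega_j\|y_j-z\|^2$. Jensen's inequality and the Lipschitz bound give
\[
\kappa\|p\|\le\Delta,\qquad\|g_\pi(q^+)-p\|\le\tfrac12\sum_j\omega_j\|q^+-q_j\|\le\tfrac12\Delta.
\]
Hence $\|g_\pi(q^+)\|\le3\Delta/(2\kappa)$.

Suppose that $q^+$ does not see the last vertex. Then $\Delta\ge2\kappa c_1/3$ by Lemma~\ref{lem:field}(b), and $y'=(q^+,g_\pi(q^+))$ defines a generator $x'=(y',h')$. Since $\phi(x)=(-z,1-\delta^2h)$, we obtain
\begin{align*}
\Gap(x)\ge\phi(x)^\T(x-x')&=\tfrac12\Delta^2-\tfrac12\|y'-z\|^2-\delta^2h(h-h')\\
&\ge\tfrac38\Delta^2-9\delta^2\ge\kappa^2c_1^2/12.
\end{align*}
\end{proof}

\subsection{The Exponential Bound}
We compare the runs of an algorithm on two related random paths, in the spirit of the relational adversary method~\cite{Aar06}. The point specific to our setting is that two runs coincide as soon as the answers of each are feasible for the other.

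\begin{proposition}\label{prop:exp}
Let $\pi$ be a uniformly random path and let $\nu=70((2T+2)k+1)$. On $\XX_\pi$, a randomized algorithm with budget $k$ attains $\Gap(\hat x)<\kappa^2c_1^2/12$ with probability at most $8\nu/(L-1)$.
\end{proposition}

\begin{proof}
By conditioning on its random choices, we may assume that the algorithm is deterministic. For each $\pi$, use Carath\'eodory's theorem to fix a representation of every point answered on $\XX_\pi$ by at most $2T+2$ generators. \emph{Mark} all vertices seen by the $q$-components of these generators. If the point $q^+$ associated with the output lies in $\BB$, also mark the vertices it sees. At most $\nu$ vertices are marked.

Choose a pair $1\le i<j\le L-1$ uniformly and independently of $\pi$, and set
\[
\pi'=(v_1,\dots,v_i,\ v_{j+1},\dots,v_L,\ v_{i+1},\dots,v_j).
\]
The map $(\pi,i,j)\mapsto(\pi',i,i+L-j)$ is an involution, so it preserves the uniform distribution. Let $\mathcal E$ be the event that one of $v_i,v_{i+1},v_j,v_{j+1}$ is marked for $\pi$. At most $2\nu$ cut positions are adjacent to a marked vertex, and each is chosen with probability $2/(L-1)$. Thus $\Pr(\mathcal E)\le4\nu/(L-1)$. The image $\mathcal E'$ of $\mathcal E$ under the involution has the same probability.

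Assume that neither event occurs. The predecessors and successors in $\pi$ and $\pi'$ differ only at $v_i,v_{i+1},v_j,v_{j+1}$ and $v_L$. None of these vertices is seen by a generator used in the run on $\XX_\pi$. By Lemma~\ref{lem:field}(c), all those generators are also generators of $\XX_{\pi'}$. Hence every answer on $\XX_\pi$ is feasible for $\XX_{\pi'}$, and by symmetry the converse holds too. If the two runs make the same call, each answer is therefore no greater than the other in the order of that call, so the answers are equal. By induction, the runs and their outputs coincide.

The last vertex $v_j$ of $\pi'$ is not marked for $\pi$. Thus either $q^+\notin\BB$ or $q^+$ does not see $v_j$. By Lemma~\ref{lem:hole}, the algorithm fails on $\XX_{\pi'}$. Since $\pi'$ is uniformly distributed, the claim follows.
\end{proof}

As $L\ge e^{c_0T}$, Proposition~\ref{prop:exp} and Lemma~\ref{lem:compress} give case (v). This completes the proof of Theorem~\ref{th:main}.

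\section{Consequences for Optimization Reformulations}

\subsection{The Role of the Multipliers}
A reformulation of the type~\eqref{eq:call} is an algorithm that makes one call. Theorem~\ref{th:main} therefore has the following consequence.

\begin{corollary}\label{cor:reform}
Let $F\ne F^\T$. For every sufficiently large $T$ there is an $f$ with the following property. No problem~\eqref{eq:call} with $r\le T/7$, followed by any post-processing, returns a v-GNE for every polytope $\XX$, provided that $\Phi$ and the post-processing do not depend on $\XX$. If $F$ is not monotone, the same holds for all $r\le e^{cT}$, even for approximate equilibria with gap below $\varepsilon_0$.
\end{corollary}

\begin{proof}
For large $T$, the condition $r\le T/7$ implies $T\ge6r+8$. Apply Theorem~\ref{th:main} with $k=r$, and pass to polytopes as in Remark~\ref{rem:hull}.
\end{proof}

This explains the form of the QP in~\cite{BT26}. By linear programming duality, minimizing its objective over the multipliers leaves
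\[
\min_{x\in\XX}\ \phi(x)^\T x+\sigma_\XX(-\phi(x)),
\]
where $\sigma_\XX$ is the support function of $\XX$. That QP thus uses $\XX$ once as a constraint and once through its support function. By Corollary~\ref{cor:reform}, outside potential games the second use cannot be replaced by any fixed number of uses of the first kind. Likewise, the $\mathcal O(1/k^2)$ rate of~\cite{BT26} can be obtained by optimizing over $\XX$ if and only if the game is potential, or is monotone with $u^\T F_av=0$ for all $u,v\in\ker F_s$.

\subsection{Zero-Sum Games with Local Constraints}
The lower bound in case (iv) does not depend on the constraints being shared. Let $\phi$ be as in~\eqref{eq:phi} with $F=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and consider the zero-sum game
\[
\min_{x\in\XX}\max_{y\in\XX}\ \phi(y)^\T(x-y).
\]
Its payoff is affine in each variable, and its duality gap at $(x,y)$ is $\Gap(x)+\Gap(y)$. A call of order $r$ on $\XX\times\XX$ is a call of order $2r$ on $\XX$. Hence every deterministic method with budget $k$ has a worst-case duality gap of $\Omega(1/k)$. This is the rate proved in~\cite{OX21} for first-order methods. Here it holds although the payoff is known and the players may solve arbitrary joint optimization problems.

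\section{Conclusions}
We determined, for every linear-quadratic stage game, how accurately a variational equilibrium can be computed with a given budget of optimization problems over the constraint set. For monotone games, convex QPs are optimal up to a constant factor in the error, even when compared with global nonconvex optimization over several copies of the set. For games that are neither monotone nor potential, the budget must grow exponentially with the horizon.

The results do not limit methods that work directly with the constraint matrices, such as those of~\cite{BT26,BT26b}. Two questions remain open: whether randomization can improve the rates in cases (ii)--(iv), and whether the lower bounds persist for the banded constraints that arise in MPC.

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:field}}\label{app:field}
All constants in this proof are absolute.

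\emph{The curve.} Set $b_{-1}=-a_1$, $b_0=0$, and $b_j=a_{v_j}$ for $j\ge1$. For $j=0,\dots,L-1$ and $|t|\le\frac12$, define the $j$th arc by
\[
\gamma(j+t)=\tfrac12(\tfrac12-t)^2b_{j-1}+(\tfrac34-t^2)b_j+\tfrac12(\tfrac12+t)^2b_{j+1},
\]
and restrict $\gamma$ to $[0,L-\frac12]$. The curve is $C^1$, with $\|\gamma\|\le1$, $\|\gamma'\|\le2$, and $\gamma'$ being $4$-Lipschitz. For $s\le\frac12$ we have $\gamma(s)=sa_1$.

Write $\gamma(s)=\sum_{j\ge1}\omega_j(s)b_j$. Only indices with $|j-s|<\frac32$ contribute, and $\sum_jj\omega_j(s)=s$. The sum $\sum_j\omega_j(s)$ is nondecreasing, equals $s$ for $s\le\frac12$, and equals $1$ for $s\ge\frac32$. By near-orthogonality, a linear combination of at most $20$ of the vectors $a_v$ has at least half the norm of its coefficient vector. It follows that, for some $c_2\in(0,1]$,
\begin{align}
\|\gamma(s)-\gamma(s')\|&\ge c_2\min\{1,|s-s'|\},\label{eq:sep}\\
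\|\gamma(s)+\lambda\gamma'(s)\|&\ge\tfrac1{16}\qquad(s\ge\tfrac14,\ \lambda\ge0).\label{eq:away}
\end{align}
To verify~\eqref{eq:sep}, let $\Delta\omega=\omega(s)-\omega(s')$. If $|s-s'|\le3$, then $\Delta\omega$ is supported on at most seven consecutive indices, and either it sums to zero or those indices are at most $7$. In both cases $|s-s'|=|\sum_jj\Delta\omega_j|\le20\|\Delta\omega\|$. If $|s-s'|>3$, the two supports are disjoint and $\|\Delta\omega\|\ge1/\sqrt3$. In~\eqref{eq:away}, at most three coefficients are nonzero and their sum is at least $\frac14$. Note that~\eqref{eq:sep} implies $\|\gamma'\|\ge c_2$.

\emph{Nearest points.} Let $r_0=c_2^2/100$. Let $q,q'$ be within $4r_0$ of the curve and within $r_0$ of each other, with nearest points $\gamma(s),\gamma(s')$. Then $\Delta\gamma=\gamma(s')-\gamma(s)$ has norm at most $9r_0<c_2$, so $|s-s'|\le\|\Delta\gamma\|/c_2$ by~\eqref{eq:sep}. Optimality of $s$ and Taylor's formula give $(q-\gamma(s))^\T\Delta\gamma\le8r_0|s-s'|^2$. Adding the symmetric inequality yields
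\[
\|\Delta\gamma\|^2\le(q'-q)^\T\Delta\gamma+\tfrac12\|\Delta\gamma\|^2.
\]
Thus, within $4r_0$ of the curve, the nearest parameter $s=s(q)$ is unique and locally Lipschitz with constant $2/c_2$.

\emph{The field.} Let $\varrho$ be the distance from $q$ to the curve divided by $r_0$. When $\varrho\le3$, let $w=q-\gamma(s)$ and $\lambda(s)=3c_2^{-2}\min\{1,\max\{0,4s-1\}\}$. Define
\[
g(q)=\begin{cases}
(1-\varrho)\gamma'(s)-w/r_0,&0\le\varrho\le1,\\
-(2-\varrho)w/r_0-(\varrho-1)(q+\lambda(s)\gamma'(s)),&1\le\varrho\le2,\\
-q-(3-\varrho)\lambda(s)\gamma'(s),&2\le\varrho\le3,\\
-q,&\varrho\ge3.
\end{cases}
\]
The pieces agree on their common boundaries, so $g$ is bounded and Lipschitz on $\BB$ with absolute constants. Also, $g(q)=-q$ for $\|q\|\ge\frac32$. A sufficiently small positive constant multiple $g_\pi$ of $g$ therefore satisfies (a).

A point within $3r_0$ of the $j$th arc, with $j\ge1$, sees $v_j$. That arc is determined by $v_j$ and its predecessor and successor, and $\lambda$ is constant on it. Arc $0$ is the same for all paths. This proves (c).

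A point within $3r_0$ of the endpoint $\frac12(b_{L-1}+b_L)$ sees $v_L$. To prove (b), we may thus assume $s<L-\frac12$ whenever $\varrho\le3$. Then $w^\T\gamma'(s)=0$ if $s>0$, and $w^\T\gamma'(s)\le0$ if $s=0$. We distinguish the following cases.
\begin{itemize}
\item If $\varrho\le1$, then $\|g\|^2\ge(1-\varrho)^2c_2^2+\varrho^2$.
\item If $1\le\varrho\le2$ and $s\le\frac12$, then $(\gamma+\lambda\gamma')^\T w=0$. Hence $-g^\T w\ge\|w\|^2$ and $\|g\|\ge r_0$.
\item If $1\le\varrho\le2$ and $s\ge\frac12$, then $(q+\lambda\gamma')^\T\gamma'\ge-2+3=1$, so $\|g\|\ge(\varrho-1)/2$. We also have $\|g\|\ge(2-\varrho)-(\varrho-1)(2+6c_2^{-2})$, which covers the values of $\varrho$ near $1$.
\item If $2\le\varrho\le3$ and $s\ge\frac14$, then $\|g\|\ge\frac1{16}-3r_0$ by~\eqref{eq:away}.
\item In the remaining cases $g=-q$, and $\|q\|\ge2r_0$ because the curve contains the origin.
\end{itemize}
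In every case $\|g\|$ is bounded below by a positive absolute constant, which proves (b).\hfill$\blacksquare$

\end{document}
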